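\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bI{\mathbf I}
\def\bM{\mathbf M}\def\bN{\mathbf N}
\def\bb{\mathbf b}\def\bc{\mathbf c}\def\bd{\mathbf d}\def\be{\mathbf e}
\def\br{\mathbf r}\def\bs{\mathbf s}\def\bt{\mathbf t}\def\bv{\mathbf v}
\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf 0}
\def\hv{\widehat{\mathbf v}}\def\hV{\widehat{\mathbf V}}\def\hH{\widehat{\mathbf H}}
\def\K{\mathcal K}\def\R{\mathbb R}\def\eps{\varepsilon}
\def\rA{{\rm A}}\def\rR{{\rm R}}\def\rD{{\rm D}}
\DeclareMathOperator{\ran}{range}\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator*{\argmin}{argmin}

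\title{Logarithmic bounds for the null-space drift of GMRES-type methods
on singular range-symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a singular range-symmetric system $\bA\bx=\bb$, the $k$th GMRES iterate has a component $\alpha_k\br_\star$ in the null space, where $\br_\star$ is the least squares residual. To reach the pseudoinverse solution one can remove this drift by lifting, or prevent it by restricting the iterates to the range. We ask how large the drift can be and what preventing it costs. We assume exact arithmetic and a zero initial guess, and let $\eps>0$ be the factor by which GMRES has reduced the distance of the residual from $\br_\star$. We determine the supremum of $|\alpha_k|/\|\bA^\dag\|$ over all such systems and all steps. It equals $\log(e/(2\eps^2))$ for $\eps^2\le1/2$. We also find the exact supremum for symmetric positive semidefinite matrices, and a bound in terms of the capacity of the numerical range of $\bA^\dag$. We then show that an RRGMRES iterate is a GMRES iterate lifted along the residual of the minimum $\bA$-residual method RSMAR. It follows that, for $\kappa\eps\le 1/2$ with $\kappa=\|\bA\|\|\bA^\dag\|$, range restriction enlarges the distance of the residual from $\br_\star$ by a factor of at most $1+2\kappa\log(e/(2\kappa\eps))$. For every $\kappa$ this is asymptotically optimal as $\eps\to0$. The same bounds hold for RSMAR and DGMRES with $\bA$-residuals in place of residuals.
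\end{abstract}

\section{Introduction}

Let $\bA\in\R^{n\times n}$ be singular and range-symmetric, that is, $\ran(\bA)=\ran(\bA^\top)$. The linear system
\[\bA\bx=\bb\]
may be inconsistent. Its pseudoinverse solution is $\bx_\star=\bA^\dag\bb$, and the residual $\br_\star=\bb-\bA\bx_\star$ lies in $\nul(\bA)$.

Write $\K_k(\bA,\bb)={\rm span}\{\bb,\bA\bb,\ldots,\bA^{k-1}\bb\}$. Started from zero, GMRES \cite{SS}, RRGMRES \cite{CLR}, RSMAR \cite{DFW}, and DGMRES \cite{Sidi} compute, respectively,
\begin{align*}
\bx_k&=\argmin_{\bx\in\K_k(\bA,\bb)}\|\bb-\bA\bx\|, &
\bx_k^\rR&=\argmin_{\bx\in\K_k(\bA,\bA\bb)}\|\bb-\bA\bx\|,\\
\bx_k^\rA&=\argmin_{\bx\in\K_k(\bA,\bb)}\|\bA(\bb-\bA\bx)\|, &
\bx_k^\rD&=\argmin_{\bx\in\K_k(\bA,\bA\bb)}\|\bA(\bb-\bA\bx)\|.
\end{align*}
We denote their residuals by $\br_k$, $\br_k^\rR$, $\br_k^\rA$, and $\br_k^\rD$. RRGMRES and DGMRES stay in $\ran(\bA)$ and end at $\bx_\star$. The other two methods can leave the range. If
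\[\bx_k\in\alpha_k\bb+\K_{k-1}(\bA,\bA\bb),\]
then the component of $\bx_k$ in $\nul(\bA)$ is $\alpha_k\br_\star$. We call $\alpha_k$ the \emph{drift}. Du, Fan, and Wang \cite{DFW} proved that GMRES and RSMAR end at the same least squares solution. They also proved that, for inconsistent systems, the lifting step
\begin{equation}\label{lift}
\widetilde\bx_k=\bx_k-\frac{\br_k^\top\bx_k}{\br_k^\top\br_k}\,\br_k,
\end{equation}
introduced for MINRES by Liu, Milzarek, and Roosta \cite{LMR}, turns that solution into $\bx_\star$.

There are thus two routes to $\bx_\star$, and they agree at the last step. We compare them at every step. \emph{How large is the component that lifting has to remove, and how much convergence is lost by never letting it appear?}

The drift is the sum of the reciprocals of the harmonic Ritz values. These reciprocals are Ritz values of $\bA^\dag$ (see \cite{EHJM} for the nonsingular case), so $|\alpha_k|\le k\|\bA^\dag\|$. For nonnormal matrices GMRES can run for arbitrarily many steps with little progress \cite{GPS}, and this estimate then says little. We show that the number of steps can be removed from it altogether. Put
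\[\eps_k=\|\br_k-\br_\star\|/\|\bb-\br_\star\|.\]

Our results, all in exact arithmetic, are the following. (i) The RRGMRES iterate is $\bx_{k-1}^\rR=\bx_k-\alpha_k\br_{k-1}^\rA$, and the convergence curves of GMRES and RSMAR determine the increments of $\alpha_k$ up to sign (Theorems \ref{ident} and \ref{curves}). (ii) Before termination,
\[|\alpha_k|\le\|\bA^\dag\|\log\frac{e}{2\eps_k^2},\]
and this is optimal for every value $\eps_k\le1/\sqrt2$ (Theorems \ref{main} and \ref{sharp}). For instance, while $\eps_k\ge10^{-16}$, the null-space component has norm at most $74\|\bA^\dag\|\|\br_\star\|$. (iii) In the leading term of this bound, $\|\bA^\dag\|$ can be replaced by the capacity of the numerical range of $\bA^\dag$ (Theorem \ref{cap}). (iv) With $\kappa=\|\bA\|\|\bA^\dag\|$, the worst possible ratio $\|\br_k^\rR-\br_\star\|/\|\br_k-\br_\star\|$ is $2\kappa\,(\log(1/(\kappa\eps_k))+O(1))$, uniformly for $\kappa\eps_k\le1/2$ (Theorems \ref{price} and \ref{sharp}). (v) For symmetric matrices the leading constant in (ii) is exactly four times smaller, and for symmetric positive semidefinite matrices we find the optimal bound (Theorems \ref{sym} and \ref{sharpsym}). All the bounds have counterparts for RSMAR and DGMRES (Corollary \ref{rsmar}).

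Section 2 fixes notation and describes $\bA^\dag$ in an Arnoldi basis. Section 3 treats the four methods on range-symmetric systems, and section 4 treats symmetric systems. Section 5 constructs the extremal examples. Section 6 lists what remains open.

{\it Other related research}. The theory of GMRES on range-symmetric systems goes back to Brown and Walker \cite{BW}. See \cite{HS} for the splitting into range and null space, and \cite{MR} for the conditioning of GMRES and RRGMRES. The convergence of range restricted methods is studied in \cite{BRS}, and DGMRES is compared with GMRES on the nonsingular part of $\bA$ in \cite{GKS}. For semidefinite matrices, $\alpha_k$ plays the role of the regularization parameter of conjugate gradient type methods. Hanke's book \cite{Hanke} contains a formula for its increments and estimates of the residual by its negative powers, from which logarithmic growth can be deduced in that case. We know of no earlier logarithmic bound for general matrices, and of no optimal one in either case. Prescribed convergence curves originate in \cite{GS,GPS}. Matalon and Spillane \cite{MS} prescribe the curves of GMRES and weighted GMRES together. RSMAR is weighted GMRES with the weight $\bA^\top\bA$, which cannot be chosen independently of $\bA$.

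\section{Preliminaries}

\subsection{Notation}

Norms are Euclidean or spectral, $\log$ is the natural logarithm, $t_+=\max\{t,0\}$, and $\be_j$ is the $j$th coordinate vector. We put $\kappa(\bA)=\|\bA\|\|\bA^\dag\|$. Throughout, a \emph{system} is a pair $\{\bA,\bb\}$ with $\bA$ real, singular, and range-symmetric, and with $\bA\bb\ne\bz$. It may be consistent. A nonzero initial guess is covered by replacing $\bb$ with the initial residual, and a nonsingular matrix $\bC$ is covered by taking $\bA=\diag(\bC,0)$.

\subsection{Residuals and $\bA$-residuals}

The range and the null space of $\bA$ are orthogonal complements. The matrix $\bA^\dag$ inverts $\bA$ on the first and vanishes on the second. Put $\bc=\bb-\br_\star$ and
\[\rho_k=\|\br_k-\br_\star\|,\quad \rho_k^\rR=\|\br_k^\rR-\br_\star\|,\quad
\sigma_k=\|\bA\br_k^\rA\|,\quad \sigma_k^\rD=\|\bA\br_k^\rD\|,\]
so that $\eps_k=\rho_k/\rho_0$. Every residual $\br$ satisfies $\br-\br_\star\in\ran(\bA)$ and $\bA\br=\bA(\br-\br_\star)$. The minimization properties of GMRES and RSMAR therefore give
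\begin{equation}\label{compare}
\rho_k/\|\bA^\dag\|\le\sigma_k\le\|\bA\|\rho_k.
\end{equation}

\subsection{Krylov subspaces}

Let $m$ be the largest dimension of the spaces $\K_k(\bA,\bA\bb)$. The matrix $\bA$ maps $\K_m(\bA,\bA\bb)$ bijectively onto itself, so this space contains $\bc=\bA^\dag\bA\bb$. Since $\bA\bb,\ldots,\bA^m\bb$ are linearly independent, the four iterates and $\alpha_k$ are uniquely defined for $k\le m$. For the same reason $\rho_k>0$ for $k<m$, while $\rho_m=0$.

Choose orthonormal vectors $\hv_1,\ldots,\hv_m$ such that the columns of $\hV_k=[\hv_1\ \cdots\ \hv_k]$ span $\K_k(\bA,\bA\bb)$ for each $k$. Up to signs, this is the basis used in simpler GMRES \cite{WZ} and in RSMAR-I \cite{DFW}. Write $\hv_j=\bA\varphi_j(\bA)\bb$ with $\deg\varphi_j=j-1$, and define
\[\xi_j=\hv_j^\top\bb,\qquad \eta_j=\varphi_j(0),\qquad
\hH_m=\hV_m^\top\bA\hV_m,\qquad \bB=\hV_m^\top\bA^\dag\hV_m=\hH_m^{-1}.\]
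The lower triangle of the inverse of an unreduced Hessenberg matrix is that of a rank-one matrix \cite{Ikebe}. The next lemma identifies the factors.

\begin{lemma}\label{model}
{\rm(a)} For every system, $B_{ij}=\xi_i\eta_j$ whenever $i\ge j$.

{\rm(b)} Let $\bm\xi,\bm\eta\in\R^m$, and let $\bB\in\R^{m\times m}$ be nonsingular with $B_{ij}=\xi_i\eta_j$ for $i\ge j$. Then $\bm\xi$, $\bm\eta$, and $\bB$ are the data, with $\hv_j=\be_j$, of the inconsistent system
\[\bA=\diag(\bB^{-1},0),\qquad \bb=\begin{bmatrix}\bm\xi\\1\end{bmatrix}.\]
\end{lemma}

\begin{proof}
(a) We have $\bA^\dag\hv_j=\varphi_j(\bA)\bc\in\eta_j\bc+\K_{j-1}(\bA,\bA\bb)$. Take the inner product with $\hv_i$.

(b) Put $\bC=\bB^{-1}$. By assumption $\bB\be_j=\eta_j\bm\xi+\sum_{i<j}t_{ij}\be_i$ for some numbers $t_{ij}$. Multiplying by $\bC$ and using induction, we get $\be_j=\bC\varphi_j(\bC)\bm\xi$, where $\varphi_j(\lambda)=\eta_j+\lambda\sum_{i<j}t_{ij}\varphi_i(\lambda)$ has degree at most $j-1$. Thus $\be_1,\ldots,\be_j$ span $\K_j(\bC,\bC\bm\xi)$, and $\varphi_j(0)=\eta_j$.
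\end{proof}

\section{GMRES-type methods for singular range-symmetric systems}

\subsection{Relations between GMRES, RSMAR, and RRGMRES}

We use the conventions $\alpha_0=0$ and $\sigma_{-1}^{-2}=0$.

\begin{theorem}\label{ident}
For $1\le k\le m$,
\begin{equation}\label{sums}
\rho_{k-1}^2=\sum_{j\ge k}\xi_j^2,\qquad
\sigma_{k-1}^{-2}=\sum_{j\le k}\eta_j^2,\qquad
\alpha_k=\sum_{j\le k}\xi_j\eta_j.
\end{equation}
In particular,
\begin{equation}\label{incr}
(\alpha_k-\alpha_{k-1})^2=(\rho_{k-1}^2-\rho_k^2)(\sigma_{k-1}^{-2}-\sigma_{k-2}^{-2}).
\end{equation}
Moreover,
\begin{equation}\label{rr}
\bx_{k-1}^\rR=\bx_k-\alpha_k\br_{k-1}^\rA,\qquad
(\rho_{k-1}^\rR)^2=\rho_k^2+\alpha_k^2\sigma_{k-1}^2.
\end{equation}
If $\br_k\ne\bz$, then the lifted vector \eqref{lift} is $\widetilde\bx_k=\bx_k-\alpha_k\br_k$.
\end{theorem}

\begin{proof}
For $\by\in\R^k$ let $\bw(\by)=\sum_{j\le k}y_j\varphi_j(\bA)\bb$. This parametrizes $\K_k(\bA,\bb)$. The coefficient of $\bb$ in $\bw(\by)$ is $\sum_j y_j\eta_j$, and $\bA\bw(\by)=\hV_k\by$. Since $\bc=\hV_m\bm\xi$,
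\begin{equation}\label{quad}
\|\bb-\bA\bw(\by)\|^2=\|\br_\star\|^2+\sum_{j\le k}(\xi_j-y_j)^2+\sum_{j>k}\xi_j^2.
\end{equation}
GMRES takes $y_j=\xi_j$, which gives the formulas for $\rho$ and $\alpha$.

The residuals of the vectors in $\K_{k-1}(\bA,\bb)$ are exactly the $\bw(\by)$ with $\sum_j y_j\eta_j=1$. RSMAR minimizes $\|\by\|$ under this constraint. This gives the formula for $\sigma_{k-1}$, and shows that $\br_{k-1}^\rA$ corresponds to $y_j=\sigma_{k-1}^2\eta_j$.

The space $\K_{k-1}(\bA,\bA\bb)$ consists of the $\bw(\by)$ with $\sum_j y_j\eta_j=0$. Under this constraint \eqref{quad} is smallest at $y_j=\xi_j-\alpha_k\sigma_{k-1}^2\eta_j$, which proves \eqref{rr}.

Finally, $\bx_k-\alpha_k\br_k$ lies in $\K_k(\bA,\bA\bb)$, and this space is orthogonal to $\br_k$. Hence $\br_k^\top\bx_k=\alpha_k\br_k^\top\br_k$.
\end{proof}

For MINRES, the last assertion is essentially \cite[Proposition 1]{LMR}. By \eqref{rr}, range restriction is itself a lifting step, taken along the RSMAR residual. The two questions of section 1 are therefore both questions about $\alpha_k$.

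By Lemma \ref{model}(a) and \eqref{sums},
\begin{equation}\label{trace}
\alpha_k={\rm trace}(\hV_k^\top\bA^\dag\hV_k),\qquad \alpha_m=\sum_{j=1}^m1/\lambda_j,
\end{equation}
where $\lambda_1,\ldots,\lambda_m$ are the eigenvalues of $\hH_m$. In the absence of information on norms, there are no further relations.

\begin{theorem}\label{curves}
Let $\rho_0\ge\cdots\ge\rho_{m-1}>\rho_m=0$ and $\sigma_0\ge\cdots\ge\sigma_{m-1}>0$. Let $\alpha_1,\ldots,\alpha_m$ be real, and let $\lambda_1,\ldots,\lambda_m$ be nonzero numbers that are the roots of a real polynomial of degree $m$. These data come from some system if and only if \eqref{incr} holds for $1\le k\le m$ and $\alpha_m=\sum_j1/\lambda_j$.
\end{theorem}

\begin{proof}
Only sufficiency remains. By \eqref{incr} we can choose $\bm\xi$ and $\bm\eta$ satisfying \eqref{sums}. Then $\xi_m\eta_1\ne0$. Let $\bB_0=\bm\xi\bm\eta^\top+\bN$, where $\bN$ has ones on the superdiagonal and zeros elsewhere.

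Suppose that $\bB_0\by=\mu\by$ and $y_m=0$. The last row gives $\bm\eta^\top\by=0$. Then $\bN\by=\mu\by$, so $\by$ is a multiple of $\be_1$, and $\eta_1\ne0$ forces $\by=\bz$. Thus no eigenvector of $\bB_0$ is orthogonal to $\be_m$. By the pole assignment theorem, there is a real vector $\bt$ such that $\bB=\bB_0+\bt\be_m^\top$ has the eigenvalues $1/\lambda_j$. Comparing traces gives $t_m=0$, so Lemma \ref{model}(b) applies to $\bB$.
\end{proof}

\subsection{GMRES and the size of the lifting step}

Define the continuous decreasing functions
\[\Phi(t)=\begin{cases}\log\dfrac{e}{2t^2},&0<t\le1/\sqrt2,\\[2mm] \sqrt{t^{-2}-1},&1/\sqrt2\le t\le1,\end{cases}
\qquad
\Psi(t)=\begin{cases}2\log\dfrac{e}{2t},&0<t\le1/2,\\[2mm] 1/t,&t\ge1/2.\end{cases}\]
Differentiation shows that $t\Psi(t)$ is nondecreasing and that $\Phi(t)\le\log(e/(2t^2))$ on all of $(0,1]$. For $t\le1/2$ we have $\Psi(t)-\Phi(t)=1-\log2<0.31$.

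The next theorem bounds the total variation of the drift, and hence also $|\alpha_k|$.

\begin{theorem}\label{main}
Let $L_k=\sum_{j=1}^k|\alpha_j-\alpha_{j-1}|$. For every system,
\begin{align}
L_k&\le\|\bA^\dag\|\,\Phi(\eps_k), &&1\le k<m,\label{phi}\\
L_k&\le\|\bA^\dag\|\,\Psi\bigl(\|\bA^\dag\|\sigma_{k-1}/\rho_0\bigr)\le\|\bA^\dag\|\,\Psi(\eps_{k-1}), &&1\le k\le m.\label{psi}
\end{align}
\end{theorem}

\begin{proof}
Scale $\bA$ and $\bb$ so that $\|\bA^\dag\|=\rho_0=1$. We plot the progress of RSMAR against that of GMRES. Put
\[X_j=\rho_j^2,\qquad Y_j=\sigma_{j-1}^{-2},\]
and let $(X(t),Y(t))$, $0\le t\le k$, be the piecewise linear path through the points $(X_j,Y_j)$. It starts at $(1,0)$, with $X$ nonincreasing and $Y$ nondecreasing. On the $j$th segment $XY\le X_{j-1}Y_j$, so \eqref{compare} shows that
\[XY\le1\quad\text{on the whole path}.\]
By \eqref{incr}, for every positive continuous function $w(t)$,
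\begin{equation}\label{amgm}
L_k=\int_0^k\sqrt{-X'Y'}\,dt\le\frac12\int\frac{|dX|}{w}+\frac12\int w\,dY.
\end{equation}
The Cauchy--Schwarz inequality also gives $L_k^2\le(1-X_k)Y_k$. This proves \eqref{phi} when $X_k\ge1/2$, and the first inequality of \eqref{psi} when $Y_k\le4$.

Let $0<X_k<1/2$, and take $w=\min\{X,1/2\}$. Then $\int|dX|/w=1+\log(1/(2X_k))$. Integration by parts and $XY\le1$ give
\[\int w\,dY=X_kY_k+\int_{X<1/2}Y\,|dX|\le1+\log\frac1{2X_k}.\]
Now \eqref{amgm} yields \eqref{phi}.

Let $Y_k>4$, and take $w=1/v$ with $v=\min\{\max\{Y,2\},Y_k/2\}$. Then $\int dY/v=2+\log(Y_k/4)$, and
\[\int v\,|dX|=2-\tfrac12X_kY_k+\int_{2<Y<Y_k/2}X\,dY\le2+\log\frac{Y_k}4.\]
Hence $L_k\le2+\log(Y_k/4)=\Psi(\sigma_{k-1})$. The second inequality of \eqref{psi} follows from \eqref{compare}.
\end{proof}

\begin{corollary}\label{error}
For an inconsistent system and $1\le k<m$,
\[\|\widetilde\bx_k-\bx_\star\|\le\|\bA^\dag\|\,\rho_k\bigl(1+\Phi(\eps_k)\bigr).\]
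The final iterate satisfies $\|\bx_m-\bx_\star\|\le\|\bA^\dag\|\|\br_\star\|\Psi(\eps_{m-1})$.
\end{corollary}

\begin{proof}
We have $\bx_k=\bA^\dag(\bb-\br_k)+\alpha_k\br_\star$ for $k\le m$. Hence $\widetilde\bx_k-\bx_\star=-(\bA^\dag+\alpha_k\bI)(\br_k-\br_\star)$ and $\bx_m-\bx_\star=\alpha_m\br_\star$. Apply Theorem \ref{main}.
\end{proof}

So one need not wait for termination before lifting. Theorem \ref{main} can also be read as a convergence estimate, which allows the symmetric part of the matrix to be indefinite.

\begin{corollary}
Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $(\bA^\dag+(\bA^\dag)^\top)/2$ on $\ran(\bA)$. For $1\le k<m$,
\[\eps_k\le\sqrt{e/2}\,\exp\Bigl(-\frac{\nu_1+\cdots+\nu_k}{2\|\bA^\dag\|}\Bigr).\]
\end{corollary}

\begin{proof}
By \eqref{trace} and Ky Fan's minimum principle, $\nu_1+\cdots+\nu_k\le\alpha_k$. By \eqref{phi}, $\alpha_k\le\|\bA^\dag\|\log(e/(2\eps_k^2))$.
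\end{proof}

\subsection{GMRES and the numerical range}

Let $W(\bA^\dag)=\{\bv^*\bA^\dag\bv:\bv\in\mathbb C^n,\ \|\bv\|=1\}$, and let $\capa$ denote logarithmic capacity. The capacity of a disk is its radius, so $\capa W(\bA^\dag)\le\|\bA^\dag\|$. The following proof combines the positivity of the generating function of the Faber polynomials, used for GMRES by Beckermann \cite{Beck}, with a coefficient estimate for zero-free functions of the kind studied in \cite{HSZ}.

\begin{theorem}\label{cap}
Let $W$ be a compact convex set containing $W(\bA^\dag)$. For $1\le k<m$,
\[|\alpha_k|\le\capa(W)\bigl(2\log(1/\eps_k)+11\bigr).\]
\end{theorem}

\begin{proof}
Since $\bA$ is singular and nonzero, $W$ contains $0$ and is not a point. Put $\gamma=\capa(W)$. Let $\psi(\zeta)=\gamma/\zeta+O(1)$ map the unit disk conformally onto the exterior of $W$, and set
\[\bM(\zeta)=-\zeta\psi'(\zeta)\bigl(\psi(\zeta)\bI-\bA^\dag\bigr)^{-1}.\]
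This function is analytic in the disk, with $\bM(0)=\bI$. For each $z\in W$, convexity implies that $1/(\psi-z)$ is a starlike univalent function, so ${\rm Re}\,(-\zeta\psi'/(\psi-z))>0$. Taking $z=\bv^*\bA^\dag\bv$ for unit vectors $\bv$, we see that $\bM(\zeta)^{-1}$ has positive definite Hermitian part. Hence so does $\bM(\zeta)$.

Write $\bd=\br_k-\br_\star=p(\bA)\bc$, where $p(\lambda)=1-\alpha_k\lambda+\cdots$ has degree at most $k$. Since $0\in W$, the function $u=1/\psi(\zeta)=\zeta/\gamma+\cdots$ is analytic in the disk. For fixed $\zeta\ne0$ write $p(\lambda)-p(u)=(\lambda-u)q(\lambda)$. Then
\[\bd-p(u)\bc=(\psi\bI-\bA^\dag)\,u\bA q(\bA)\bc.\]
As $\deg q<k$, the vector $\bA q(\bA)\bc$ is orthogonal to $\bd$. Therefore
\begin{equation}\label{GpF}
G=p(u)F,\qquad\text{where}\quad G=\bd^\top\bM\bd/\rho_k^2,\quad F=\bd^\top\bM\bc/\rho_k^2.
\end{equation}
We have $G(0)=F(0)=1$ and ${\rm Re}\,G>0$. Consequently $F$ and $p(u)$ have no zeros in the disk, and $|G'(0)|\le2$ by Carath\'eodory's inequality. Differentiating \eqref{GpF} at $0$ gives
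\begin{equation}\label{aF}
|\alpha_k|\le\gamma\,(|F'(0)|+2).
\end{equation}

Let $\langle\cdot\rangle$ denote the mean over a circle $\zeta=te^{i\theta}$ with $t<1$. For $l=0,1,2,3$ put $\bv_l=\bc/\rho_0+i^l\bd/\rho_k$ and $P_l=\bv_l^*\bM\bv_l$. Polarization gives $\eps_kF=\frac14\sum_li^lP_l$, and $\sum_lP_l(0)=8$. Since ${\rm Re}\,P_l\ge0$, we have $|P_l|^{1/2}\le\sqrt2\,{\rm Re}\,P_l^{1/2}$. Thus
\[\langle|\eps_kF|^{1/2}\rangle\le\frac12\sum_l\sqrt{2P_l(0)}\le4.\]
Let $\omega=1+\cos(\theta+\arg F'(0))$, so that $0\le\omega\le2$ and $\langle\omega\rangle=1$. The function $\log F=F'(0)\zeta+\cdots$ is analytic, and Jensen's inequality gives
\[\tfrac14t|F'(0)|=\langle\omega\log|F|^{1/2}\rangle\le\log\langle\omega|F|^{1/2}\rangle\le\log(8/\sqrt{\eps_k}).\]
Let $t\to1$, substitute in \eqref{aF}, and use $2+4\log8<11$.
\end{proof}

For example, let $\bA+\bA^\top$ be semidefinite, as it is for the periodic convection--diffusion matrix tested in \cite{BW,DFW}. Then $W(\bA^\dag)$ lies in a half-disk of radius $\|\bA^\dag\|$, whose capacity is $4\|\bA^\dag\|/3^{3/2}$. The coefficient of $\|\bA^\dag\|\log(1/\eps_k)$ drops from $2$ to $8/3^{3/2}\approx1.54$.

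\subsection{RRGMRES}

\begin{theorem}\label{price}
Let $\kappa=\kappa(\bA)$. For $0\le k<m$,
\[\rho_{k+1}\le\rho_k^\rR\le\rho_k\sqrt{1+\kappa^2\Psi(\kappa\eps_k)^2}.\]
In particular, if $\kappa\eps_k\le1/2$, then $\rho_k^\rR\le\rho_k\bigl(1+2\kappa\log\frac{e}{2\kappa\eps_k}\bigr)$.
\end{theorem}

\begin{proof}
Scale so that $\|\bA^\dag\|=\rho_0=1$. By \eqref{rr}, $(\rho_k^\rR)^2=\rho_{k+1}^2+\alpha_{k+1}^2\sigma_k^2$. By \eqref{psi}, \eqref{compare}, and the monotonicity of $t\Psi(t)$,
\[|\alpha_{k+1}|\sigma_k\le\sigma_k\Psi(\sigma_k)\le\kappa\eps_k\Psi(\kappa\eps_k).\]
Finally, $\rho_{k+1}\le\rho_k=\eps_k$.
\end{proof}

This compares the two methods on the same right-hand side and at the same step. The upper bound increases with $\eps_k$, so every convergence estimate for GMRES yields one for RRGMRES.

\subsection{RSMAR and DGMRES}

Let $\alpha_k^\rA$ be the coefficient of $\bb$ in $\bx_k^\rA$, so that the null-space component of $\bx_k^\rA$ is $\alpha_k^\rA\br_\star$.

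\begin{corollary}\label{rsmar}
Replace $\alpha_j$, $\rho_j$, $\rho_j^\rR$, and $\eps_j$ by $\alpha_j^\rA$, $\sigma_j$, $\sigma_j^\rD$, and $\sigma_j/\sigma_0$, respectively. Then \eqref{phi}, the outer inequality of \eqref{psi}, and Theorems \ref{cap} and \ref{price} remain valid. So do the theorems of sections 4 and 5.
\end{corollary}

\begin{proof}
The vectors $\bA\bx_k^\rA$ and $\bA\bx_k^\rD$ are the GMRES and RRGMRES iterates for the consistent system $\{\bA,\bA\bb\}$. That system has the same $m$, and its drift is $\alpha_k^\rA$. This transfers the upper bounds. To transfer an example $\{\bA,\bb\}$, use the right-hand side $\bA^\dag\bb+\br_\star$, whose image under $\bA$ is $\bc$. The GMRES and RRGMRES quantities above depend on $\bb$ only through $\bc$.
\end{proof}

\section{MINRES-type methods for singular symmetric systems}

When $\bA^\top=\bA$, GMRES and RSMAR produce the iterates of MINRES \cite{PS} and MINARES \cite{MOS}. The matrix $\bB$ is then symmetric, so Lemma \ref{model}(a) describes all of it. It is a single-pair matrix in the sense of Gantmacher and Krein \cite{GK}, and we test its quadratic form as one does for a vibrating string. Define
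\[\Theta(t)=\begin{cases}\frac12+\frac14\log(t^{-2}-1),&0<t\le1/\sqrt2,\\ 1-t^2,&1/\sqrt2\le t\le1.\end{cases}\]

\begin{theorem}\label{sym}
Let $\bA$ be symmetric and $1\le k<m$. Then
\begin{equation}\label{indef}
|\alpha_k|\le\tfrac14\|\bA^\dag\|\bigl(1+\log(8\eps_k^{-2}-7)\bigr).
\end{equation}
If $\bA$ is also positive semidefinite, then $0<\alpha_k\le\|\bA^\dag\|\,\Theta(\eps_k)$.
\end{theorem}

\begin{proof}
Scale so that $\|\bA^\dag\|=\rho_0=1$. Then $\|\bB\|\le1$. Put $\eps=\eps_k$ and $X_j=\rho_j^2$, and let $Z_j=\eta_j/\xi_j$ when $\xi_j\ne0$.

To a Lipschitz function $f$ on $[0,1]$ with $f(0)=0$ we attach the vector $\by$ with entries $y_j=(f(X_{j-1})-f(X_j))/\xi_j$, where $y_j=0$ if $\xi_j=0$. Since $\xi_j^2=X_{j-1}-X_j$, the Cauchy--Schwarz inequality gives $\|\by\|^2\le\int_0^1f'^2$. Also $\sum_{i>j}\xi_iy_i=f(X_j)$, so
\begin{equation}\label{form}
\by^\top\bB\by=\sum_j\eta_jy_j\Bigl(\xi_jy_j+2\sum_{i>j}\xi_iy_i\Bigr)
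=\sum_{\xi_j\ne0}Z_j\bigl(f(X_{j-1})^2-f(X_j)^2\bigr).
\end{equation}
With $h(X)=(X-\eps^2)_+$, the last formula of \eqref{sums} reads
\begin{equation}\label{ah}
\alpha_k=\sum_{\xi_j\ne0}Z_j\bigl(h(X_{j-1})-h(X_j)\bigr).
\end{equation}
Take $f_-(X)=(\eps/\sqrt8)\min\{X/\eps^2,1\}$ and $f_+=(f_-^2+h)^{1/2}$. The attached vectors satisfy $\alpha_k=\by_+^\top\bB\by_+-\by_-^\top\bB\by_-$. Since
\[\int_0^1(f_-')^2=\frac18,\qquad\int_0^1(f_+')^2=\frac18+\frac14\log(8\eps^{-2}-7),\]
we obtain \eqref{indef}.

Now let $\bA$ be positive semidefinite. Then $\bB$ is positive definite, so $\xi_j\eta_j>0$ for all $j$. In particular $\alpha_k>0$ and $\eps<1$. We have $B_{ij}=\xi_i\xi_jZ_{\min\{i,j\}}$. With $Z_0=0$, the leading principal minors of $\bB$ are $\prod_{j\le l}\xi_j^2(Z_j-Z_{j-1})$. Positive definiteness therefore means that $\mu_j:=Z_j-Z_{j-1}>0$ for all $j$. Summation by parts in \eqref{form} and \eqref{ah} gives
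\begin{equation}\label{parts}
\by^\top\bB\by=\sum_j\mu_jf(X_{j-1})^2,\qquad\alpha_k=\sum_j\mu_jh(X_{j-1}).
\end{equation}
Hence $\alpha_k\le\int_0^1f'^2$ whenever $f^2\ge h$. Put $s=\min\{2\eps^2,1\}$ and take
\begin{equation}\label{test}
f(X)=\begin{cases}X\sqrt{s-\eps^2}/s,&0\le X\le s,\\ \sqrt{X-\eps^2},&s\le X\le1.\end{cases}
\end{equation}
Then $f^2\ge h$, because $(X-\eps^2)/X^2$ increases on $(0,2\eps^2]$. Direct integration gives $\int_0^1f'^2=\Theta(\eps)$.
\end{proof}

\section{Extremal examples}

All examples in this section are inconsistent systems. Suprema are taken over all dimensions and all steps.

\subsection{Singular range-symmetric systems}

\begin{theorem}\label{sharp}
{\rm(a)} For $0<\eps<1$, the supremum of $|\alpha_k|/\|\bA^\dag\|$ subject to $\eps_k=\eps$ is $\Phi(\eps)$.

{\rm(b)} For $0<\eps\le1/2$, the supremum of $|\alpha_m|/\|\bA^\dag\|$ subject to $\eps_{m-1}=\eps$ is $\Psi(\eps)$.

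{\rm(c)} For $\kappa\ge1$ and $0<\eps\le1/(2\kappa)$, the supremum of $\rho_k^\rR/\rho_k$ subject to $\kappa(\bA)=\kappa$ and $\eps_k=\eps$ lies between $\sqrt{1+\kappa^2\Phi(\kappa\eps)^2}$ and $\sqrt{1+\kappa^2\Psi(\kappa\eps)^2}$.

In {\rm(a)} and {\rm(b)} it suffices to consider $\bA=\diag(\mathbf Q,0)$ with $\mathbf Q$ orthogonal.
\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{main} and \ref{price}. For the lower bounds we use orthogonal Hessenberg matrices, as in \cite{GS}. Let $g_0=g_m=1$ and $g_1,\ldots,g_{m-1}\in[0,1)$. Put
\[X_j=\prod_{i=1}^j(1-g_i^2),\quad \xi_j=g_j\sqrt{X_{j-1}},\quad
\eta_j=\frac{g_{j-1}}{\sqrt{X_{j-1}}},\quad \bs_j=\sum_{i\ge j}\xi_i\be_i,\]
so that $\|\bs_j\|^2=X_{j-1}$. Let $\bB$ have the columns
\[\bB\be_1=\bs_1,\qquad\bB\be_j=\eta_j\bs_j-\sqrt{1-g_{j-1}^2}\;\be_{j-1}\quad(j\ge2).\]
These are unit vectors. For $j\ge2$, column $j$ is orthogonal to $\bs_{j-1}$ and is supported in the positions $j-1,\ldots,m$. In these positions every earlier column is a multiple of $\bs_{j-1}$. Thus $\bB$ is orthogonal. Lemma \ref{model}(b) gives a system with $\|\bA\|=\|\bA^\dag\|=1$ and
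\[\eps_k^2=\sigma_k^2=\prod_{j=1}^k(1-g_j^2),\qquad\alpha_k=\sum_{j=1}^kg_{j-1}g_j.\]

(a) Put $s=\max\{1/2,\eps^2\}$, and define $t\ge0$ by $s=1/(1+e^{-2t})$. For $j\le N$ take $g_j=\sinh t/\sinh((j+1)t)$. If $t=0$, this and the next two formulas are read as limits, so that $g_j=1/(j+1)$. Telescoping gives
\[\alpha_N=\frac{\sinh(Nt)}{\sinh((N+1)t)},\qquad
X_N=\frac{\sinh((N+2)t)}{2\cosh t\,\sinh((N+1)t)}>s.\]
As $N\to\infty$, these tend to $e^{-t}$ and $s$. Choose $g_{N+1}=\cdots=g_{2N}=g$ with $(1-g^2)^N=\eps^2/X_N$, and let $k=2N<m$. Then $\eps_k=\eps$ and
\[\alpha_k\ge\alpha_N+(N-1)g^2\longrightarrow e^{-t}+\log(s/\eps^2)=\Phi(\eps).\]

(b) Let $g_1,\ldots,g_{m-1}$ be
\[\tfrac12,\tfrac13,\ldots,\tfrac1{N+1},\ \underbrace{g,\ldots,g}_{N},\ \tfrac1{N+1},\ldots,\tfrac13,\tfrac12,
\qquad(1-g^2)^N=4\eps^2\Bigl(\frac{N+1}{N+2}\Bigr)^2.\]
Then $\eps_{m-1}=\eps$, and $\alpha_m\ge2N/(N+1)+(N-1)g^2\to2+\log(1/(4\eps^2))=\Psi(\eps)$.

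(c) Define $\delta\in(0,1)$ by $\kappa^2(\delta^{-2}-1)=\eps^{-2}-1$. Then $\delta\le\kappa\eps$. Take the examples of (a) for the value $\delta$, with $g_{k+1}=0$ and $m=k+2$. Divide $\xi_m$ and the last row of $\bB$ by $\kappa$. Lemma \ref{model}(b) still applies, and now $\kappa(\bA)=\kappa$. By \eqref{sums}, the numbers $\sigma_k=\delta$ and $\alpha_{k+1}=\alpha_k$ are unchanged, while
\[\rho_k=\rho_{k+1}=\delta/\kappa,\qquad\rho_0^2=1-\delta^2+\delta^2/\kappa^2.\]
Hence $\eps_k=\eps$, and \eqref{rr} gives $(\rho_k^\rR/\rho_k)^2=1+\kappa^2\alpha_k^2$. Finally, $\alpha_k\to\Phi(\delta)\ge\Phi(\kappa\eps)$.
\end{proof}

In the examples of (a), the proof of Corollary \ref{error} gives $\|\widetilde\bx_k-\bx_\star\|\ge(\alpha_k-1)\rho_k$. The logarithm in that corollary is therefore necessary. Next we show that the coefficient $2\capa(W)$ in Theorem \ref{cap} is optimal for every shape with interior points.

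\begin{theorem}\label{sharpcap}
Let $W$ be a compact convex set that contains $0$, has nonempty interior, and is symmetric about the real axis. For every $\gamma'<\capa(W)$ there is a sequence of systems, indexed by $k$, with $\bA$ normal and $W(\bA^\dag)\subseteq W$, such that $0<\eps_k\to0$ and $|\alpha_k|\ge2\gamma'\log(1/\eps_k)$ for all large $k$.
\end{theorem}

\begin{proof}
We use standard potential theory; see \cite{DTT,Ran}. Remove from $\partial W$ a short open arc that is symmetric about the real axis, choosing it around $0$ if $0\in\partial W$. If it is short enough, the remaining closed arc $E$ has $\capa(E)>\gamma'$. Let $S=\{1/z:z\in E\}$, and let $U$ be the Green function of the complement of $S$ with pole at infinity.

Let $p_k$ minimize $\max_S|p|$ among polynomials of degree at most $k$ with $p(0)=1$, and denote the minimum by $\eps_k$. We may take $p_k$ real. We have $\eps_k>0$ and $\eps_k^{1/k}\to e^{-U(0)}<1$. By the characterization of best uniform approximations \cite{RS}, there is a finitely supported probability measure $\nu$ on $\{\lambda\in S:|p_k(\lambda)|=\eps_k\}$ with $\int\lambda^j\overline{p_k}\,d\nu=0$ for $1\le j\le k$. By averaging, we may take $\nu$ invariant under conjugation. It is then the spectral measure of a real normal matrix $\bC$ at a real unit vector. Let $\bA=\diag(\bC,0)$, and let $\bb$ be that vector with the entry $1$ appended. Then $W(\bA^\dag)\subseteq W$. At step $k$, GMRES has the residual polynomial $p_k$ and the reduction factor $\eps_k$.

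By the Bernstein--Walsh inequality, $h_k=U+k^{-1}\log(\eps_k/|p_k|)$ is nonnegative. By \eqref{GpF}, all the $p_k$ are free of zeros in one fixed neighborhood of $0$. So the $h_k$ are harmonic in a fixed disk about $0$. Since $h_k(0)\to0$, Harnack's inequality gives $\nabla h_k(0)\to0$. Therefore
\[\frac{|\alpha_k|}{\log(1/\eps_k)}\longrightarrow\frac{|\nabla U(0)|}{U(0)}.\]
Let $\chi$ map the complement of $S$ in the Riemann sphere conformally onto the unit disk, with $\chi(0)=0$ and $\chi(\infty)=s\in(0,1)$. Then $|\chi'(0)|=\capa(E)$ and $U=\log|(1-s\chi)/(\chi-s)|$. The limit equals
\[\capa(E)\,\frac{1/s-s}{\log(1/s)}\ge2\capa(E)>2\gamma'.\qedhere\]
\end{proof}

The assumption on the interior cannot be dropped. For $W=[-1,1]$ we have $2\capa(W)=1$, whereas \eqref{indef} gives the coefficient $1/2$.

\subsection{Singular symmetric systems}

\begin{theorem}\label{sharpsym}
For $0<\eps<1$, the supremum of $\alpha_k/\|\bA^\dag\|$ over symmetric positive semidefinite systems with $\eps_k=\eps$ is $\Theta(\eps)$.
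\end{theorem}

\begin{proof}
Let $s$ and $f$ be as in \eqref{test}. Put $m=k+1$ and choose a grid
\[1=X_0>\cdots>X_{k-1}=s>X_k=\eps^2>X_m=0,\]
with $k=1$ if $s=1$. Let $a_j$ be the slope of the chord of $f$ over $[X_j,X_{j-1}]$, and let $a_0=0$. The function $f$ is increasing and concave. It is linear on $[0,s]$ and strictly concave on $[s,1]$. Thus $0<a_1<\cdots<a_k=a_m$. Define
\[\xi_j=\sqrt{X_{j-1}-X_j},\qquad\mu_j=\frac{a_j-a_{j-1}}{f(X_{j-1})},\qquad Z_j=\sum_{l\le j}\mu_l,\]
and put $\eta_j=\xi_jZ_j$ and $B_{ij}=\xi_i\xi_jZ_{\min\{i,j\}}$. The vector attached to $f$ has the positive entries $y_j=\xi_ja_j$, and
\[(\bB\by)_i=\xi_i\sum_{l\le i}\mu_lf(X_{l-1})=y_i.\]
The matrix $\bB$ is symmetric with positive entries, so the Perron--Frobenius theorem gives $\|\bB\|=1$. We have $f^2=h$ at $X_0,\ldots,X_{k-1}$, and $\mu_m=0$. Hence \eqref{parts} gives $\sum_{j\le k}\xi_j\eta_j=\by^\top\bB\by=\|\by\|^2$. This equals $\Theta(\eps)$ if $s=1$. Otherwise it tends to $\int_0^1f'^2=\Theta(\eps)$ as the grid on $[s,1]$ is refined.

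Now replace $\mu_m=0$ by a small positive number. This makes $\bB$ positive definite, changes $\|\bB\|$ arbitrarily little, and leaves $\sum_{j\le k}\xi_j\eta_j$ unchanged. Lemma \ref{model}(b) supplies the system, and Theorem \ref{sym} supplies the upper bound.
\end{proof}

For $\eps_k^2\le1/2$, the bound \eqref{indef} exceeds $\|\bA^\dag\|\Theta(\eps_k)$ by at most $\frac14(\log9-1)\|\bA^\dag\|<0.3\|\bA^\dag\|$. It is thus optimal for symmetric systems up to this additive term.

\section{Concluding remarks and future work}

GMRES can drift into the null space only in proportion to the number of digits it gains, and the same is true of RSMAR. Table \ref{summary} lists the optimal rates. By \eqref{rr}, the drift also accounts for the whole gap between these methods and their range restricted counterparts.

\begin{table}[h]
\centering
\caption{The smallest $c$ such that $|\alpha_k|\le\|\bA^\dag\|\,(c\log(1/\eps_k)+O(1))$ holds uniformly on a class of singular matrices.}\label{summary}
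\medskip
\begin{tabular}{lcl}
\toprule
Class & $c$ & Theorems\\
\midrule
Range-symmetric & $2$ & \ref{main}, \ref{sharp}\\
Range-symmetric, $\bA+\bA^\top$ semidefinite & $8/3^{3/2}$ & \ref{cap}, \ref{sharpcap}\\
Symmetric & $1/2$ & \ref{sym}, \ref{sharpsym}\\
Symmetric positive semidefinite & $1/2$ & \ref{sym}, \ref{sharpsym}\\
\bottomrule
\end{tabular}
\end{table}

We have not found the best additive constants in Theorem \ref{cap}, in Theorem \ref{sharp}(c), or in \eqref{indef}. Our bounds also concern only unrestarted iterations in exact arithmetic. The effect of restarts and of rounding errors on the drift remains to be studied.

\end{document}
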